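# Clipping Is Instance-Optimal among Noisy-Sum Protocols for Federated Frequency Estimation, up to Rotations and User Deletions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated frequency estimators under user-level privacy clip each user's vector and securely sum the results with noise. Earlier work tunes the clipping threshold. We ask whether a different encoding, or more rounds of interaction, could do better. We consider all protocols built from noisy sums whose privacy is accounted for through $l_2$-sensitivity, with Gaussian, Skellam or Poisson binomial noise. For dimension $d\ge2$ and privacy budget $\rho\le d$, we prove that on every dataset, clipping at the best threshold is within a universal constant of the best such protocol. The competitor knows the dataset up to a rotation and is evaluated on its hardest sub-population. The proof rests on a new bound on what adaptive noisy sums reveal about dependent users. For data of bounded range, one round attains the optimal error up to a constant with high probability, unless $d$ is very small. In contrast, the usual quantile threshold can lose a factor of order $(d/\rho)^{1/4}$. On some real-valued datasets a trusted curator with the same side information gains nearly that factor, so no lower bound for the central model can prove our theorem.

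## 1 INTRODUCTION

In federated frequency estimation, each of $n$ users holds a histogram over $d$ items, and a server wants the sum. Secure aggregation (SecAgg) [6] hides the individual reports, and noise added by the users makes the aggregate differentially private (DP). User-level privacy also requires a bound on what one user contributes. The standard choice is to clip each vector to an $l_2$-norm $C$.

The manuscript [1] builds a complete protocol along these lines. It bounds the error by a convex function of $C$, shows that a quantile of the users' norms minimizes this bound, and estimates that quantile in a first phase. This optimizes one upper bound for one estimator. A protocol could instead learn the subspace in which the data lie, recenter the vectors, hash them, or let correlated users coordinate over many rounds. It has not been known whether any of this helps on a given dataset.

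**Contributions.** We determine the optimal error on every dataset up to a constant, for **noisy-sum protocols** (Definition 1) and a benchmark closed under **rotations and user deletions** (Definition 2). Let $\rho\le d$ be the privacy budget and put $\kappa=\sqrt{d/\rho}$.

- We bound the information that a noisy-sum protocol collects from dependent users (Theorem 1). The bound does not depend on the number of rounds or the length of the messages.
- We deduce that **clipping at the best threshold is optimal up to a universal constant** (Theorem 2). This is our main result. For regular 0/1 histograms with enough items per user, erasing items can replace the rotation (Proposition 1).
- We show that one round attains this error without knowing the data, when nonzero norms lie in $[1,B]$ and $d$ is at least of order $\log\log B$ (Theorem 3). For histograms, a two-phase variant needs less communication (Proposition 2).
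- We show that the quantile rule is within $O(\sqrt\kappa)$ of optimal and that a trusted curator gains at most $O(\sqrt\kappa)$. For $16\le\kappa\le d$ both bounds are tight, the second up to $\sqrt{\log\kappa}$ and on real-valued data (Section 5).

Section 2 defines the model, Section 3 gives the lower bound and Section 4 the protocols. All proofs are in Appendix A.

**Notations.** $\|\cdot\|$ is the Euclidean norm, and logarithms are natural unless marked. $I$ denotes mutual information and $\mathrm{KL}$ relative entropy. We write $\mathrm{clip}_C(x)=x\min(1,C/\|x\|)$.

### 1.1 Related work

**Bounding contribution.** Amin et al. [3] derived a quantile rule for scalar sums. Huang, Liang and Yi [14] gave the rule in $d$ dimensions, and [1] adapts it to SecAgg. Liu et al. [16] compete with the best threshold in hindsight under $l_1$-error, and note that they do not claim optimality among all mechanisms. Dong et al. [11] choose a threshold within one round by grouping users into dyadic shells. Our protocols use their grouping and their rule of keeping everything up to the last shell that exceeds the noise. The new part is the matching lower bound.

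**Instance optimality.** The benchmark of [14] changes one user. The optimal ratio against it is of order $\sqrt{d/\rho}$, so it determines the error only up to that factor. Dick et al. [10] use a benchmark based on deleting a few users, and nearly match it in one dimension. Our benchmark is more permissive than these because it includes rotations and arbitrary deletions. In return, we characterize it within a constant in every dimension $d\ge2$.

**Lower bounds for aggregation.** Asi et al. [4] formalize adaptive access to Gaussian-noised sums. They prove a lower bound for selection by simulating such protocols in the local model. Our model contains theirs, and our argument works with the sum directly. Bun and Steinke [7] show that a $\rho$-zCDP mechanism reveals $O(\rho n)$ nats about independent users and $O(\rho n^2)$ nats about arbitrary ones. Theorem 1 interpolates between these bounds for noisy sums.

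A Gaussian sum with a broadcast reply is also a multiple-access channel with feedback. Converses for that channel are known for two correlated Gaussian sources [15] and for many independent messages [18]. We need one for many dependent users and unlimited bandwidth.

## 2 PROBLEM SETUP AND PRELIMINARIES

**Problem setup.** A dataset is $X=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^d$. It is a *histogram dataset* if all entries are nonnegative integers. The goal is to estimate $s(X)=\sum_ix_i$ in $l_2$-norm; dividing by $n$ gives frequencies. For $S\subseteq[n]$, $X_S$ is the dataset of the users in $S$. Throughout, $d\ge2$ and $0<\rho\le d$, so that $\kappa\ge1$.

**Differential privacy.** Two datasets are adjacent if they differ in one user's vector. A mechanism is $\rho$-zCDP [7] if, for every $\lambda>1$, the Rényi divergence of order $\lambda$ between its outputs on adjacent datasets is at most $\rho\lambda$.

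**Noisy sums.** We treat SecAgg as a black box that returns a noisy sum.

**Definition 1 (Noisy-sum protocol).** The protocol has finitely many rounds. In round $t$, the server uses earlier outputs and public coins to choose a dimension $k_t$, an encoder for each user, and a channel $P$. User $i$ encodes her data and private coins as $v_{t,i}\in\mathbb R^{k_t}$. The server receives a fresh sample $Y_t\sim P_v$, where $v=(v_{t,i})_i$. The channel must be *admissible*: there are laws $Q_{v'}$ such that, for all possible message tuples $v$ and $v'$,

$$\mathrm{KL}(P_v\|Q_{v'})\le\frac12\Big\|\sum_i(v_i-v_i')\Big\|^2+\frac12\sum_i\|v_i\|^2.\tag1$$

The protocol has *budget* $\rho$ if $\sum_t\|v_{t,i}\|^2\le\rho$ always holds for every user $i$. Its estimate is any function of the server's view $Y$.

The main example is $P_v=Q_v=\mathcal N(\sum_iv_i,\mathrm{Id})$. With this channel, budget $\rho$ implies $2\rho$-zCDP [12]. Conversely, a Gaussian protocol certified to be $\rho$-zCDP by adding squared sensitivities has budget $2\rho$ once its encoders are recentered. Discrete mechanisms used with SecAgg also fit.

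**Lemma 1 (Discrete channels).** The following channels are admissible.

(a) Integer vectors $a_i$ are summed with Skellam noise [2] of variance $\mu$ per coordinate. Here $v_i=\sqrt{5/\mu}\,a_i$.

(b) Each of $n$ users draws $\mathrm{Binom}(m,\frac12+a_i[j])$ in coordinate $j$, where $|a_i[j]|\le\frac14$, and the draws are summed [9]. Here $v_i=7\sqrt{m/n}\,a_i$.

In particular, the clipped Poisson binomial mechanism of [1] is a noisy-sum protocol. The model gives no credit for privacy amplification by hidden subsampling or shuffling. It also excludes using SecAgg as a channel for general multi-party computation.

**The benchmark.** A competitor that knows $X$ exactly can output $s(X)$, so something must be hidden from it. We hide only the orientation.

**Definition 2 (Optimal error).** Let $R$ be uniform on the rotation group $SO(d)$, and let $RX_S=(Rx_i)_{i\in S}$. Define

$$\mathrm{OPT}(X)=\max_{S\subseteq[n]}\ \inf_\Pi\ \mathbb E\,\big\|\Pi(RX_S)-s(RX_S)\big\|,$$

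where $\Pi$ ranges over noisy-sum protocols with budget $\rho$ run by the users in $S$.

The competitor $\Pi$ may depend on $X$ and $S$. It therefore knows who participates, every norm and every inner product. Any protocol has expected error at least $\mathrm{OPT}(X)$ on some rotated sub-population of $X$. If it starts with a uniformly random rotation or frame, as that of [1] does, it has this error on an unrotated sub-population.

**The error of clipping.** Let $N(X)=\max_S\|s(X_S)\|$, and define

$$b(C)=N\big((x_i-\mathrm{clip}_C(x_i))_i\big),\qquad \mathcal E(X)=\min_{C\ge0}\ \{b(C)+\kappa C\}.\tag2$$

In the *clipped estimator*, users send $\sqrt\rho\,\mathrm{clip}_C(x_i)/C$ through the Gaussian channel and the server rescales. For $C=0$ the server outputs $0$. The expected error is at most $b(C)+\kappa C$ on every rotated sub-population.

For histograms, $b(C)$ is the actual bias on $X$. Then $\mathcal E(X)$ is within a factor $\sqrt2$ of the root-mean-square error of the best threshold on $X$ itself.

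## 3 OUR METHOD

The lower bound has three steps:

(1) **Information in noisy sums:** we bound what the server learns about the dataset by what it learns about individual users.

(2) **Rotated datasets:** we bound the individual terms by the total, which closes the inequality.

(3) **Choosing a sub-population:** we find users whose sum is large but who cannot transmit its direction.

### 3.1 Information in noisy sums

We begin with one scalar sum.

**Lemma 2 (One Gaussian sum).** Let $W_1,\dots,W_n$ have any joint law, and let $v_i$ be a bounded real function of $W_i$. Let $F=\sum_iv_i$ and $V=F+Z$, where $Z\sim\mathcal N(0,1)$ is independent of the $W_i$. Then

$$I(F;V)\le\sum_i\sqrt{\tfrac12\,\mathbb E[v_i^2]\,I(W_i;V)}.$$

The proof maps $V$ monotonically to a standard Gaussian and shows that the result has covariance at least $2I(F;V)$ with $F$. It then splits this covariance among the users, as fingerprinting arguments do [8].

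Lemma 2 assumes nothing about the joint law, so it still applies after conditioning on earlier rounds. This gives the following bound.

**Theorem 1 (Information collected by a protocol).** Let $W$ be a random variable, and let the input $W_i$ of user $i$ be a function of $W$. Suppose that weights $w_i\ge1$ satisfy

$$\sum_i\frac{I(W_i;T)}{w_i}\le I(W;T)\quad\text{for every random variable }T.\tag3$$

Then every noisy-sum protocol with budget $\rho$ satisfies

$$I(W;Y)\le6\rho\sum_iw_i.$$

Condition (3) holds with $w_i=1$ for independent users and with $w_i=n$ for arbitrary ones. If every $r$ users are independent, it holds with $w_i=n/r$, and the server learns at most $6\rho n^2/r$ nats.

### 3.2 Rotated datasets

For rotated data, the weights in (3) come from a Brascamp–Lieb inequality on $SO(d)$ [5]. Pietsch factorization [19] bounds their total by the largest subset sum of the users' directions.

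**Lemma 3 (Information about a rotation).** Let $x_1,\dots,x_n$ be nonzero and let $u_i=x_i/\|x_i\|$. Every noisy-sum protocol with budget $\rho$ run on $RX$ satisfies

$$I(R;Y)\le81\rho\,N(u_1,\dots,u_n)^2.$$

Locating a direction takes order $d$ nats. We use a standard form of Fano's inequality.

**Lemma 4.** If $\theta$ is uniform on the unit sphere of $\mathbb R^d$ and $I(\theta;Y)\le ad$, then every estimator satisfies $\|\hat\theta(Y)-\theta\|>e^{-4a}/2$ with probability at least $1/2$.

### 3.3 Clipping bounds contribution optimally

**Theorem 2 (Instance optimality of clipping).** There is a universal constant $c>0$ such that, for all $d\ge2$, $0<\rho\le d$ and every dataset $X$ in $\mathbb R^d$,

$$c\,\mathcal E(X)\le\mathrm{OPT}(X)\le\mathcal E(X).$$

If $\kappa\ge18$, one can take $c=1/403$.

To prove it, we add users in decreasing order of norm until the largest subset sum of their directions reaches order $\kappa$. By Lemma 3, these users can transmit only $O(d)$ nats, so the server misses a constant fraction of their sum. The norm of the next user is a threshold whose bias and noise are both of that order.

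**Remark on histograms.** A rotated histogram need not be a histogram. Theorem 2 therefore leaves room for estimators that exploit sparsity or nonnegativity in the item basis. When the data are spread evenly over the items, Theorem 1 rules this out too.

**Proposition 1 (Regular histograms).** Let $X$ have 0/1 entries, with $k$ items per user and $D\ge1$ users per item. Suppose $k\ge c_0\rho$ for a sufficiently large universal constant $c_0$. Then there is a set $S$ of users such that every noisy-sum protocol with budget $\rho$ has expected error at least $\mathcal E(X)/768$ on some dataset obtained from $X_S$ by erasing a set of items from all users.

## 4 FEDERATED THRESHOLD SELECTION

The best threshold depends on the data. We now attain $\mathcal E(X)$ without knowing it.

Assume that every nonzero vector has norm in $[1,B]$. For histograms, the lower bound on the norm is automatic. Let $L=\lceil\log_2B\rceil+1$. For $0\le j<L$, *shell* $j$ consists of the users with $2^{j-1}<\|x_i\|\le2^j$, and $s_j$ is the sum of their vectors.

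### 4.1 One round

For a failure probability $\beta$, put $\kappa_\beta=\big(\sqrt d+\sqrt{2\log(L/\beta)}\big)/\sqrt\rho$.

> **Algorithm 1** One-round protocol, following the shell method of [11]
>
> **Step 1:** Each user forms $L$ blocks of length $d$. A user in shell $j$ writes $\sqrt\rho\,x_i/2^j$ in block $j$ and zeros elsewhere.
>
> **Step 2:** The server receives the Gaussian sum and multiplies block $j$ by $2^j/\sqrt\rho$ to obtain $\hat s_j$.
>
> **Step 3:** It flags shell $j$ if $\|\hat s_j\|>2\cdot2^j\kappa_\beta$. Let $\hat\jmath$ be the last flagged shell.
>
> **Return:** $\sum_{j\le\hat\jmath}\hat s_j$, or $0$ if no shell is flagged.

**Theorem 3 (Utility in one round).** Algorithm 1 has budget $\rho$. On every dataset whose nonzero norms lie in $[1,B]$, with probability at least $1-\beta$ its error is at most $26(\kappa_\beta/\kappa)\,\mathcal E(X)$. If $d\ge\log(L/\beta)$, this is $O(\mathrm{OPT}(X))$.

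For histograms, the protocol also runs over a finite group with Skellam noise, at the cost of a constant factor (Appendix A.8).

### 4.2 Two phases

Algorithm 1 sends $dL$ numbers per user. The two-phase structure of [1] avoids this cost, provided that its first phase measures shell sums instead of a quantile. Let $k=\Theta(\log((n+L)/\beta))$ with a sufficiently large constant. Let $A$ be a public $k\times d$ matrix with independent $\mathcal N(0,1/k)$ entries.

> **Algorithm 2** Two-phase protocol
>
> **Step 1:** Put $\rho_1=\rho k/(2d)$. A user in shell $j$ writes $\sqrt{\rho_1}\,\mathrm{clip}_1(Ax_i/2^{j+1})$ in block $j$ and zeros elsewhere.
>
> **Step 2:** The server multiplies block $j$ of the Gaussian sum by $2^{j+1}/\sqrt{\rho_1}$. It flags shell $j$ if the result has norm above $8\cdot2^j\kappa$.
>
> **Step 3:** It sets $\hat C=2^{\hat\jmath}$ for the last flagged shell $\hat\jmath$, or $\hat C=0$ if there is none.
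>
> **Return:** the clipped estimator with threshold $\hat C$ and budget $\rho/2$.

**Proposition 2 (Utility in two phases).** Suppose $k\le d$. Algorithm 2 has budget $\rho$, and each user sends $d+kL$ numbers. On every histogram dataset with norms at most $B$, its error is at most $238\,\mathcal E(X)$ with probability at least $1-3\beta$.

## 5 COMPARISONS

### 5.1 The quantile rule

Up to normalization, and with Kashin coefficients in place of $x_i$, the threshold of [1] minimizes

$$\sum_i\max(0,\|x_i\|-C)+\kappa C.$$

The same function appears in [14]. A minimizer $C_{\rm q}$ is the $\lceil\kappa\rceil$-th largest norm, or $0$ if there are fewer users. This function adds the lengths of the clipped-off parts, as if they all pointed in one direction.

**Proposition 3 (Loss of the quantile rule).** On every dataset, the clipped estimator with threshold $C_{\rm q}$ has expected error at most $3\sqrt\kappa\,\mathcal E(X)$. If $\kappa\le d$, there is a nonzero histogram dataset on which its expected error is at least $\frac13\sqrt\kappa\,\mathcal E(X)$.

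### 5.2 A trusted curator

Define $\mathrm{OPT}_{\rm cen}(X)$ as in Definition 2, with $\Pi$ ranging over all $2\rho$-zCDP mechanisms that see the raw data.

**Theorem 4 (Gain of a trusted curator).**

(a) For every dataset, $\mathrm{OPT}(X)\le O(\sqrt\kappa)\cdot\mathrm{OPT}_{\rm cen}(X)$.

(b) If $16\le\kappa\le d$, there is a nonzero real-valued dataset with $\mathrm{OPT}(X)\ge\Omega\big(\sqrt{\kappa/\log\kappa}\big)\cdot\mathrm{OPT}_{\rm cen}(X)$.

In part (b), many users lie in general position in a subspace of low dimension. Their vectors form an error-correcting code, which a curator can decode before adding noise. Theorem 2 shows that no sequence of noisy sums can imitate this. Packing and fingerprinting bounds also apply to a curator, so they cannot by themselves prove Theorem 2.

## 6 CONCLUSION

Among noisy-sum protocols, and up to rotations and user deletions, norm clipping is the best way to bound contributions up to a constant factor. Extra rounds and elaborate encoders give at most a constant gain, while the rule for choosing the threshold can change the error polynomially. We leave open the best constant in Theorem 2, and whether Theorem 1 extends to accounting that credits subsampling.

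## APPENDIX

## A ADDITIONAL STATEMENTS AND PROOFS

We use two properties of $N$.

- **(N1)** Multiplying each vector by its own factor in $[0,1]$ does not increase $N$. This holds because a convex function on a cube is largest at a vertex.
- **(N2)** $\big(\sum_i\|x_i\|^2\big)^{1/2}\le\max_{\sigma\in\{\pm1\}^n}\|\sum_i\sigma_ix_i\|\le2N(X)$. For the first inequality, average over random signs. For the second, separate the two signs.

### A.1 Proof of Lemma 1

Relative entropy adds over independent coordinates, so we consider one coordinate.

(a) For an integer shift $\Delta$ and an integer order $\lambda\ge2$, the Rényi divergence between shifted Skellam laws is at most $(\lambda\Delta^2+3|\Delta|)/(2\mu)$ [2]. Taking $\lambda=2$ gives $\mathrm{KL}\le5\Delta^2/(2\mu)$. This implies (1) with $Q=P$.

(b) The output is a sum of $K=nm$ independent bits $y_l$ with means $p_l\in[\frac14,\frac34]$. Let $\bar p$ be the average of the $p_l$, and take $Q_v=\mathrm{Binom}(K,\bar p)$. The function $\log(Q_v/Q_{v'})$ is affine, and $P_v$ and $Q_v$ have the same mean. Therefore

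$$\mathrm{KL}(P_v\|Q_{v'})=\mathrm{KL}(P_v\|Q_v)+\mathrm{KL}(Q_v\|Q_{v'}).$$

The second term is at most

$$\frac{K(\bar p-\bar p')^2}{\bar p'(1-\bar p')}\le\frac{16m}{3n}\Big(\sum_i(a_i-a_i')\Big)^2.$$

For the first term we use the Krawtchouk expansion, as in [17]. Put

$$z_l=\frac{p_l-\bar p}{\sqrt{\bar p(1-\bar p)}},\qquad \chi_l=\frac{y_l-\bar p}{\sqrt{\bar p(1-\bar p)}},\qquad \gamma=\frac1K\sum_lz_l^2.$$

If $\bar a$ is the average of the $a_i$, then

$$\gamma=\frac{\frac1n\sum_ia_i^2-\bar a^2}{\frac14-\bar a^2}\le\frac4n\sum_ia_i^2\le\frac14.$$

Relative to independent bits of mean $\bar p$, the bits $y_l$ have density $\prod_l(1+z_l\chi_l)$. Averaging over permutations shows that their sum has density $\sum_ke_k(z)e_k(\chi)/\binom Kk$, where $e_k$ is the $k$-th elementary symmetric polynomial. The $e_k(\chi)$ are orthogonal with squared norms $\binom Kk$, and $e_1(z)=0$. Hence

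$$\chi^2(P_v\|Q_v)=\sum_{k\ge2}e_k(z)^2\Big/\binom Kk.$$

For complex $\zeta$ we have $|1+\zeta z_l|^2\le\exp(2z_l\operatorname{Re}\zeta+z_l^2|\zeta|^2)$, so $|\prod_l(1+\zeta z_l)|^2\le e^{K\gamma|\zeta|^2}$. If $\gamma>0$, Cauchy's estimate on the circle $|\zeta|^2=k/(K\gamma)$ gives $e_k(z)^2\le(eK\gamma/k)^k$. The same bound is trivial if $\gamma=0$. Since $\binom Kk\ge(K/k)^k$,

$$\mathrm{KL}(P_v\|Q_v)\le\chi^2(P_v\|Q_v)\le\sum_{k\ge2}(e\gamma)^k\le6\gamma\le\frac{24}n\sum_ia_i^2.$$

With $v_i=7\sqrt{m/n}\,a_i$, the two bounds give (1). ∎

### A.2 Proof of Lemma 2

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Then $V$ has distribution function $G(y)=\mathbb E\,\Phi(y-F)$. Put $\psi=\Phi^{-1}\circ G$, so that $\xi=\psi(V)$ is standard Gaussian. The map $\psi$ is smooth and increasing. Since $F$ is bounded, so is $\psi(y)-y$.

**The map $\psi$ is a contraction.** The function $\mathcal I=\varphi\circ\Phi^{-1}$ is concave, because $\mathcal I''=-1/\mathcal I$. By Jensen's inequality,

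$$G'(y)=\mathbb E\,\mathcal I(\Phi(y-F))\le\mathcal I(G(y))=\varphi(\psi(y)).$$

Hence $0<\psi'\le1$.

**Information is bounded by a covariance.** Let $h$ denote differential entropy. A change of variables gives

$$I(F;V)=h(V)-h(Z)=h(V)-h(\xi)=-\mathbb E\log\psi'(V).$$

Gaussian integration by parts, first in $\xi$ and then in $Z$, gives

$$\mathbb E[V\xi]=\mathbb E[\xi\,\psi^{-1}(\xi)]=\mathbb E\frac1{\psi'(V)},\qquad \mathbb E[Z\xi]=\mathbb E\,\psi'(V).$$

The boundary terms vanish because $\psi$ and $\psi^{-1}$ grow linearly. Subtract the two identities and use $1/t-t\ge-2\log t$ on $(0,1]$. We obtain

$$\mathbb E[F\xi]\ge2I(F;V).$$

**The covariance splits among users.** Let $m_i=\mathbb E[\xi\mid W_i]$. A law with mean $m$ has relative entropy at least $m^2/2$ from $\mathcal N(0,1)$. Hence $\mathbb E\,m_i^2\le2I(W_i;\xi)=2I(W_i;V)$. By Cauchy–Schwarz,

$$2I(F;V)\le\sum_i\mathbb E[v_im_i]\le\sum_i\sqrt{2\,\mathbb E[v_i^2]\,I(W_i;V)}.\qquad∎$$

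### A.3 Proof of Theorem 1

**Removing the coins.** We condition on the public coins. Let $\omega=(\omega_i)_i$ be the private coins, which are independent of each other and of $W$. For every $T$,

$$I(W_i,\omega_i;T)\le I(W_i;T)+I(\omega_i;T\mid W),\qquad\sum_iI(\omega_i;T\mid W)\le I(\omega;T\mid W).$$

Since $w_i\ge1$, condition (3) also holds for $(W,\omega)$ and the inputs $(W_i,\omega_i)$. We may therefore assume that, given the history, $v_{t,i}$ is a function of $W_i$.

**Adding Gaussian observations.** Let $F_t=\sum_iv_{t,i}$. For the analysis only, let $V_t=F_t+Z_t$ with fresh standard Gaussian noise $Z_t$. Put $T=(V_1,Y_1,V_2,Y_2,\dots)$, and let $H_t$ be the part of $T$ before round $t$. It suffices to bound $I(W;T)$. Define

$$J=\sum_tI(W;V_t\mid H_t).$$

This is finite, since $J\le\frac12\sum_t\mathbb E\|F_t\|^2\le n^2\rho/2$.

**The real outputs add little.** Fix a value of $H_t$ and drop the index $t$. Given $V$, let $W'$ be an independent copy of $W$, with messages $v'$ and sum $F'$. For any fixed law $Q$, the information between the input and output of $P$ is at most $\mathbb E\,\mathrm{KL}(P_v\|Q)$. Apply this given $V$ with $Q=Q_{v'}$, and average over $W'$. By (1),

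$$I(W;Y\mid V)\le\frac12\mathbb E\|F-F'\|^2+\frac12\sum_i\mathbb E\|v_i\|^2.$$

The first term equals $\mathrm{mmse}(1)$, where $\mathrm{mmse}(q)$ is the least mean squared error in estimating $F$ from $\sqrt qF+Z$. The identity of [13] states that $I(F;V)=\frac12\int_0^1\mathrm{mmse}(q)\,dq$. The integrand is nonincreasing, so $\mathrm{mmse}(1)\le2I(F;V)=2I(W;V)$. Averaging over histories and summing over rounds gives

$$I(W;T)\le3J+n\rho/2.\tag4$$

**Bounding $J$.** Reveal each $V_t$ one coordinate at a time, and index all these coordinates by $l$. Given everything that precedes coordinate $l$ in $T$, let $\alpha_{l,i}$ be the conditional second moment of user $i$'s entry. Let $\eta_{l,i}$ be the information between $W_i$ and that coordinate under the same conditional law. The budget and the chain rule give

$$\mathbb E\sum_l\alpha_{l,i}\le\rho,\qquad\mathbb E\sum_l\eta_{l,i}\le I(W_i;T).$$

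Apply Lemma 2 to each conditional law, and then Cauchy–Schwarz:

$$J\le\sum_i\mathbb E\sum_l\sqrt{\alpha_{l,i}\eta_{l,i}/2}\le\sum_i\sqrt{\rho\,I(W_i;T)/2}.$$

Let $w=\sum_iw_i\ge n$. By Cauchy–Schwarz and (3), $J\le\sqrt{\rho w\,I(W;T)/2}$.

Put $y^2=I(W;T)/(\rho w)$. Then (4) gives $y^2\le3y/\sqrt2+1/2$, which implies $y^2\le6$. ∎

### A.4 Proof of Lemma 3

We use two published results.

**Pietsch factorization** (see [19]). For nonzero vectors $u_i$ in a Euclidean space, there are $q_i>0$ such that their Gram matrix is at most $\mathrm{diag}(q)$ in the semidefinite order and $\sum_iq_i\le\frac\pi2\max_{\sigma\in\{\pm1\}^n}\|\sum_i\sigma_iu_i\|^2$.

**Brascamp–Lieb inequality on $SO(d)$** ([5, Proposition 9]). Let $u_i$ be unit vectors and let $c_i>0$ satisfy $\sum_ic_iu_iu_i^\top\preceq\mathrm{Id}$. For uniform $R$ and nonnegative functions $f_i$,

$$\mathbb E\prod_if_i(Ru_i)^{c_i/2}\le\prod_i\big(\mathbb Ef_i(Ru_i)\big)^{c_i/2}.$$

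The condition on the Gram matrix is equivalent to $\sum_iu_iu_i^\top/q_i\preceq\mathrm{Id}$, and it forces $q_i\ge1$. Take $c_i=1/q_i$.

Let $\pi_0$ be the uniform law on $SO(d)$, and let $\nu$ be a law with $\mathrm{KL}(\nu\|\pi_0)<\infty$. Let $\nu_i$ and $\pi_i$ be the laws of $Ru_i$ under $\nu$ and $\pi_0$, and put $f_i=d\nu_i/d\pi_i$. The variational formula for relative entropy gives

$$\mathrm{KL}(\nu\|\pi_0)\ge\mathbb E_\nu\log\prod_if_i^{c_i/2}-\log\mathbb E_{\pi_0}\prod_if_i^{c_i/2}\ge\sum_i\frac{\mathrm{KL}(\nu_i\|\pi_i)}{2q_i}.$$

Take $\nu$ to be the law of $R$ given $T$, and average over $T$. This proves (3) for $W=R$, $W_i=Rx_i$ and $w_i=2q_i$.

By (N2), $\sum_iw_i\le4\pi N(u_1,\dots,u_n)^2$. Theorem 1 now gives the claim, since $24\pi<81$. ∎

### A.5 Proof of Lemma 4

Let $r=e^{-4a}/2$. A ball of radius $r$ meets the unit sphere inside a cap whose base has radius $r$. The solid cap lies in the half-ball on the same base. By monotonicity of surface area for convex bodies, the cap has measure at most $r^{d-1}/2$.

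Let $p=\Pr[\|\hat\theta-\theta\|\le r]$. If $\theta$ and $Y$ were independent, this event would have probability at most $r^{d-1}/2$. Data processing therefore gives

$$ad+\log2\ge p\log(2/r^{d-1})\ge p\,(2ad+2\log2),$$

where the last step uses $d\ge2$. Hence $p\le1/2$. ∎

### A.6 Proof of Theorem 2

The clipped estimator gives the upper bound. For the lower bound, discard zero vectors; if none remain, there is nothing to prove. Order the users so that $\|x_1\|\ge\|x_2\|\ge\cdots$, and put $u_i=x_i/\|x_i\|$.

Let $\kappa'=\max(1,\kappa/18)$, and let $k\ge1$ be the largest index with $N(u_1,\dots,u_k)\le\kappa'$. Put

$$M=N(x_1,\dots,x_k),\qquad C=\|x_{k+1}\|,$$

with $C=0$ if $k$ is the last index.

**The threshold $C$ has error $O(M)$.** Only the first $k$ users are clipped, so (N1) gives $b(C)\le M$. If $C>0$, the maximality of $k$ gives

$$N(u_1,\dots,u_k)\ge\max(1,\kappa'-1)\ge\kappa'/2.$$

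The first $k$ norms are at least $C$, so (N1) gives $M\ge C\kappa'/2\ge C\kappa/36$. In either case,

$$\mathcal E(X)\le b(C)+\kappa C\le37M.$$

**Every protocol has error $\Omega(M)$.** Choose $S\subseteq[k]$ with $\|s(X_S)\|=M$. By Lemma 3, every protocol run on $RX_S$ satisfies

$$I(R;Y)\le81\rho\kappa'^2=ad,\qquad a=\max(81/\kappa^2,1/4)\le81.$$

The vector $s(RX_S)/M$ is a function of $R$ and is uniform on the sphere. By Lemma 4, the error exceeds $Me^{-4a}/2$ with probability at least $1/2$. Therefore

$$\mathrm{OPT}(X)\ge e^{-4a}\,\mathcal E(X)/148.$$

If $\kappa\ge18$, then $a=1/4$, and $148e<403$. ∎

### A.7 Proof of Proposition 1

The thresholds $0$ and $\sqrt k$ give $\mathcal E(X)\le\sqrt d\min(D,\sqrt{k/\rho})$. Put $t=\min(D,\frac1{12}\sqrt{k/\rho})$, so that $\mathcal E(X)\le12t\sqrt d$.

We first find a set $S$ with $|S|\le2td/k$ such that at least $d/2$ items have between $t/2$ and $3t/2$ holders in $S$. If $t=D$, take all $n=dD/k$ users. Otherwise $t\ge32$ for large $c_0$, and we keep each user independently with probability $t/D$. By Chebyshev's inequality, each item falls outside the range with probability at most $4/t\le1/8$. By Markov's inequality, the two requirements on $S$ fail with probabilities at most $1/2$ and $1/4$. So $S$ exists.

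Let $G$ be the set of items in the range. Erase all other items, and erase each item of $G$ according to an independent fair bit. Let $W=(z_j)_{j\in G}$ be these bits.

User $i$ sees the bits of her own items. By independence, $I(W_i;T)$ is at most the sum of $I(z_j;T\mid z_{<j})$ over these items. Each item has at most $3t/2$ holders, so (3) holds with $w_i=3t/2$. Theorem 1 gives

$$I(W;Y)\le18\rho t^2d/k\le d/8\le|G|/4.$$

Guess each bit by rounding the estimated count to the nearer of its two possible values. By Fano's inequality, the average error probability has binary entropy at least $\log2-1/4$, so it exceeds $1/8$. A wrong guess means an error of at least $t/4$ in that coordinate. The expected $l_1$-error is thus at least $dt/64$. The expected $l_2$-error is at least $t\sqrt d/64\ge\mathcal E(X)/768$. ∎

### A.8 Proof of Theorem 3

Each user writes one block, of norm at most $\sqrt\rho$, so the budget is $\rho$.

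Let $C^*$ attain the minimum in (2), and put $\tau=\mathcal E(X)/\kappa\ge C^*$. Call shell $j$ *high* if $2^j\ge4\tau$, and *low* otherwise. A user in a high shell has norm above $2C^*$, so clipping at $C^*$ removes at least half of her vector. By (N1) and a geometric sum,

$$\|s(X_S)\|\le2\mathcal E(X)\ \text{ for every set $S$ of users in high shells},\qquad\sum_{j\text{ low}}2^j\le8\tau.\tag5$$

By Gaussian concentration, with probability at least $1-\beta$,

$$\|\hat s_j-s_j\|\le2^j\kappa_\beta\quad\text{for all }j.\tag6$$

Assume (6). A high shell has $\|s_j\|\le2\tau\kappa\le2^j\kappa_\beta/2$, so it is not flagged. Hence every shell that is kept is low, and it contributes error at most $2^j\kappa_\beta$.

A low shell that is dropped is unflagged, so it contributes $\|s_j\|\le3\cdot2^j\kappa_\beta$. By (5), the total error is at most

$$24\tau\kappa_\beta+2\mathcal E(X)\le26(\kappa_\beta/\kappa)\,\mathcal E(X).$$

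If $d\ge\log(L/\beta)$, then $\kappa_\beta\le3\kappa$, and Theorem 2 gives the last claim. ∎

**Running over a finite group.** Let the data be histograms. Put $\Gamma=d\log5+\log(L/\beta)$, and choose a positive integer $g$ with $5g^2/\rho\ge\Gamma$. Each user writes $gx_i$ in her block. Every user adds Skellam noise of variance $\mu_j/n$ to each coordinate of each block $j$, where $\mu_j=5g^24^j/\rho$. The server divides the sum by $g$.

By Lemma 1(a), the budget is $\rho$. By the bound quoted in A.1, the Rényi divergence of integer order $\lambda\ge2$ on adjacent datasets is at most $\frac25(\lambda+3)\rho\le\lambda\rho$.

Let $Z$ be the total noise in block $j$. For a unit vector $u$ and $|q|\le1$,

$$\mathbb Ee^{q\langle Z,u\rangle}=\exp\Big(\mu_j\sum_l\big(\cosh(q\,u[l])-1\big)\Big)\le e^{\mu_jq^2}.$$

Take $q=\sqrt{\Gamma/\mu_j}$, and apply a union bound over a $\frac12$-net of the sphere with at most $5^d$ points. This gives $\|Z\|\le4\sqrt{\mu_j\Gamma}$ with probability at least $1-\beta/L$.

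Thus (6) holds with $\kappa_\beta$ replaced by $4\sqrt{5\Gamma/\rho}$. With this value in Step 3, the proof above is unchanged. Any modulus above $2gB(n+2\kappa_\beta)$ avoids wraparound on this event, and modular reduction does not affect privacy.

### A.9 Proof of Proposition 2

The two phases use budget $\rho_1+\rho/2\le\rho$. We take $k\ge2\log(L/\beta)$. Each of the following events has probability at least $1-\beta$.

- The matrix $A$ preserves the norms of all $x_i$ and all $s_j$ within a factor 2, by the Johnson–Lindenstrauss lemma. In that case nobody is clipped in Step 1.
- For every $j$, the rescaled noise in block $j$ has norm at most $2^{j+2}\sqrt{k/\rho_1}\le6\cdot2^j\kappa$.
- The noise in the second phase has norm at most $2\sqrt2\,\kappa\hat C$.

Assume all three, and use the notation of A.8. A high shell has $\|As_j\|\le4\tau\kappa\le2^j\kappa$, so it is not flagged. Hence $\hat C\le4\tau$, and the final noise is at most $12\,\mathcal E(X)$.

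An unflagged shell has $\|As_j\|\le14\cdot2^j\kappa$, so $\|s_j\|\le28\cdot2^j\kappa$. The vectors are nonnegative, so the clipping bias is at most the norm of the sum of all shells above $\hat C$. These shells are all unflagged. By (5), the bias is at most $(28\cdot8+2)\,\mathcal E(X)=226\,\mathcal E(X)$. Adding the noise gives the claim. ∎

### A.10 Proof of Proposition 3

Let $q=\lceil\kappa\rceil\le2\kappa$. Let $\Sigma$ be the sum of the $q$ largest norms, or of all norms if $n<q$. The triangle inequality gives

$$\mathcal E(X)\le b(C_{\rm q})+\kappa C_{\rm q}\le\Sigma.\tag7$$

For every $C$, Cauchy–Schwarz and (N2) give

$$\Sigma\le qC+2\sqrt q\,b(C)\le3\sqrt\kappa\,\big(b(C)+\kappa C\big).$$

This proves the upper bound.

For the lower bound, let $q\le d$ users each hold one copy of a different item. Then $C_{\rm q}=1$, and the noise has expected norm at least $\kappa/2$. On the other hand, $\mathcal E(X)\le b(0)=\sqrt q\le\sqrt{2\kappa}$. ∎

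### A.11 Proof of Theorem 4

(a) Keep the notation of A.10, and assume $X$ is nonzero. By (N2) and (7), some set $S$ among the $q$ largest users satisfies

$$\|s(X_S)\|\ge\frac{\Sigma}{2\sqrt q}\ge\frac{\mathcal E(X)}{2\sqrt{2\kappa}}.$$

Group privacy for $2\rho$-zCDP [7] gives $I(R;Y)\le2\rho q^2\le8d$. By Lemma 4, $\mathrm{OPT}_{\rm cen}(X)=\Omega(\mathcal E(X)/\sqrt\kappa)$. The claim follows since $\mathrm{OPT}(X)\le\mathcal E(X)$.

(b) **The dataset.** Let $r=\lceil\kappa\rceil\le d$ and $n=r^2$. Draw $x_1,\dots,x_n$ independently from $\mathcal N(0,\mathrm{Id}_r/r)$ inside a fixed $r$-dimensional subspace $E$. With positive probability, the following all hold.

1. Every $r$ of the vectors span $E$. This holds almost surely.
2. At least $n/2$ vectors have norm at least $1/2$. By Chebyshev's and Markov's inequalities, this fails with probability at most $4/9$.
3. Every set $S$ of size $k$ satisfies $\|s(X_S)\|\le\sqrt k+k\sqrt{12\log r/r}$. For one set this fails with probability at most $n^{-3k}$, so the total failure probability is at most $2/n^2$.

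Fix such a dataset. If $C\ge1/4$, then $\kappa C\ge\kappa/4$. If $C<1/4$, property 2 and (N2) give $b(C)\ge\frac18\sqrt{n/2}\ge\kappa/12$. By Theorem 2, $\mathrm{OPT}(X)=\Omega(\kappa)$.

**The curator.** Fix $S$ of size $k$, and write $s=s(X_S)$. If $k<2r$, the curator outputs $0$. By property 3, the error is $O(\sqrt{r\log r})$.

Suppose $k\ge2r$. For an arbitrary input $z=(z_i)_{i\in S}$ and a rotation $R$, let $h(z,R)$ count the indices with $z_i\ne Rx_i$. By property 1, two rotations that differ on $E$ agree on fewer than $r$ of the $x_i$. They therefore disagree on more than $k/2$ users of $S$. Consequently, at most one restriction $R|_E$ has $h(z,R)<k/4$. Define

$$f(z)=\big(1-4h(z,R)/k\big)\,Rs$$

if such an $R$ exists, and $f(z)=0$ otherwise.

Changing one user changes each coefficient $\max(0,1-4h(z,R)/k)$ by at most $4/k$, and at most two restrictions are involved. So $f$ has $l_2$-sensitivity at most $8\|s\|/k$ on all inputs. Adding Gaussian noise with standard deviation $4\|s\|/(k\sqrt\rho)$ per coordinate gives $2\rho$-zCDP.

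On the input $RX_S$, the value of $f$ is exactly $Rs$. By property 3, the expected error is at most

$$\frac{4\kappa\|s\|}k\le4\kappa\Big(\frac1{\sqrt{2r}}+\sqrt{\frac{12\log r}r}\Big)=O\big(\sqrt{\kappa\log\kappa}\big).$$

Hence $\mathrm{OPT}_{\rm cen}(X)=O(\sqrt{\kappa\log\kappa})$, while $\mathrm{OPT}(X)=\Omega(\kappa)$. ∎
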